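\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title{Maximal Condorcet Domains of Every Degree:\\ Classification and Typical Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a constructive classification of the maximal Condorcet domains on any finite number of alternatives. Starting from a single linear order, one repeatedly applies a local version of Fishburn's replacement scheme, in one of two explicit forms. Every run of this process ends in a maximal domain, and every maximal domain arises in this way.

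We use the classification to prove three conjectures of Akello-Egwel, Leedham-Green, Litterick, Markstr\"om and Riis: asymptotically almost all maximal Condorcet domains are irreducible, not connected and not normal. On $n$ alternatives, the logarithm of the number of maximal domains is $\frac14n^2\log n+O(n^2)$. For the connected ones it is $\frac14n^2(\log n-\log\log n)+O(n^2)$, and for the normal ones it is $\Theta(n^2)$.

The classification also determines all symmetric maximal domains, and gives a polynomial-time maximality test for a domain presented as a list of orders.
\end{abstract}

\section{Introduction}
Majority votes between pairs of candidates need not produce a ranking. As Condorcet observed in 1785, three voters with the preferences $abc$, $bca$ and $cab$ already give a cycle. Black \cite{Black} showed that the difficulty disappears for single-peaked preferences, and the work of Ward \cite{Ward} and Sen \cite{Sen} identified all sets of rankings for which it disappears. These sets are the \emph{Condorcet domains}. Each lies in a maximal one, so a description of the maximal domains is a description of them all.

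One line of research concerns the size of these domains. Fishburn \cite{Fis} built large ones with his alternating and replacement schemes, Raz \cite{Raz} proved an exponential upper bound, and a recent lower bound can be found in \cite{spin}.

A second line, surveyed in \cite{PS24}, concerns their structure. Danilov, Karzanov and Koshevoy \cite{DKK} described the maximal peak-pit domains which contain two opposite orders by means of rhombus tilings. Arrow's single-peaked domains have been enumerated and matched with regular vines, see \cite{Liv,TTT}. Symmetric domains were studied in \cite{DK,KS}, and a composition which produces some further maximal domains in \cite{KeS}. In general, Puppe and Slinko \cite{PS19} showed that a domain closed under majorities carries a median graph. Gao and Peng \cite{GP} encoded such domains by posets, and gave a criterion for maximality in the connected and ample case. Beyond these classes, most of what is known about maximal domains comes from computer search \cite{A,ZM}. Akello-Egwel, Leedham-Green, Litterick, Markstr\"om and Riis \cite{A} listed them all for up to seven alternatives, and the well understood classes turned out to be a small part of the list. They conjectured that asymptotically almost every maximal domain is irreducible, is not connected, and is not normal.

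In this paper we describe all maximal Condorcet domains and prove these three conjectures. The description, Theorem~\ref{class}, uses one operation. We find consecutive blocks of alternatives whose relative order is the same throughout the current domain, and allow them to be rearranged at one place in the domain. Either two blocks are exchanged, subject to a connectivity condition, or at least four blocks are rearranged by a simple permutation and by reversal. The maximal domains are exactly the results of starting with one order and doing this for as long as possible.

The description is economical enough to count with. We find the logarithm of the number of maximal domains, and of the number of connected ones, up to $O(n^2)$ in Theorem~\ref{count}. This precision is needed, since the two logarithms have the same leading term. The three conjectures are proved in Theorem~\ref{random}. A fourth conjecture from \cite{A}, on the expected size of a random maximal domain, is not settled here.

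\subsection{Outline of the paper}
Section~\ref{defs} fixes terminology and collects the basic tools. Section~\ref{gen} proves the classification. In Section~\ref{num} we count maximal domains, and in Section~\ref{rand} we study a random one. Section~\ref{other} relates the classification to peak-pit and symmetric domains.

\section{Background material and Definitions}\label{defs}
Let $X$ be a set of $n$ alternatives; $n$ is the \emph{degree}. An \emph{order} is a linear order on $X$, written as a word. We say that $abc$ \emph{occurs} in a set of orders if one of them restricts to $abc$. The six orders on a triple form two \emph{rotation classes}, $\{abc,bca,cab\}$ and $\{cba,bac,acb\}$. Two of them lie in the same class exactly when they differ on an even number of pairs.

\begin{definition}
A nonempty set of orders is a \emph{Condorcet domain} (CD) if on no triple does a whole rotation class occur. An MCD is a CD which is maximal under inclusion.
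\end{definition}

At most four orders occur on any triple in a CD. The condition on a triple is equivalent to a \emph{law}: one of its elements is never first, never in the middle, or never last. It holds in particular if some pair in the triple is \emph{unanimous}, that is, ordered in the same way throughout the domain. By Raz's theorem \cite{Raz} there is a constant $c_0$ such that every CD of degree $n$ has at most $c_0^n$ orders.

A set is an \emph{interval} of an order if its elements are consecutive. Following \cite{A}, a CD is \emph{reducible} if some $B$ with $2\le|B|<n$ is an interval of all its orders. It is \emph{connected} if any two of its orders are joined within it by transpositions of adjacent alternatives. It is \emph{normal} if it contains some order and its reverse, and \emph{symmetric} if it is closed under reversal. Two CDs are \emph{isomorphic} if they differ by a relabelling of $X$.

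We write $\Delta(Q,R)$ for the set of pairs on which the orders $Q$ and $R$ differ. A set of pairs is regarded as a graph on its union, which we call its \emph{support}. If $W$ is an interval of $Q$, then $Q[W\leftarrow S]$ is obtained from $Q$ by reordering $W$ as in $S$. Logarithms are natural.

\subsection{Saturated domains, edges and walls}
An order $R$ is \emph{compatible} with a CD $D$ if $D\cup\{R\}$ is a CD. It \emph{respects} $D$ if it agrees with $D$ on every unanimous pair.

\begin{definition}
A CD $D$ is \emph{saturated} if it contains every order which is compatible with $D$ and respects $D$. A nonempty subset $K\subseteq D$ is \emph{convex} if it contains every order of $D$ which respects $K$.
\end{definition}

Every MCD is saturated, and so is a single order. We say that $S$ is \emph{between} $Q$ and $R$ if $\Delta(Q,S)\subseteq\Delta(Q,R)$. Two distinct orders of $D$ form an \emph{edge} if no third order of $D$ is between them. By inserting intermediate orders, we can join any two orders of $D$ by a \emph{geodesic}, a path of edges which changes no pair twice. Each non-unanimous pair divides $D$ into two parts, and a \emph{wall} is the set of all pairs which give one particular division. The next lemma adapts standard median arguments, compare \cite{PS19}.

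\begin{lemma}\label{median}
Let $D$ be saturated.
\begin{enumerate}
\item[(a)] The majority relation $\maj(Q,R,S)$ of any three orders of $D$ belongs to $D$.
\item[(b)] Two orders $Q,R\in D$ form an edge if and only if $\Delta(Q,R)$ is a wall.
\item[(c)] Suppose that $K=D$ and $R$ is compatible with $D$, or that $K$ is convex in $D$ and $R\in D$. Then some $Q\in K$ differs from $R$ only on pairs which are unanimous in $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
If three orders on a triple do not form a rotation class, one is between the other two. So the majority of three orders from a CD agrees with one of them on each triple. It is therefore an order compatible with that CD, and (a) follows.

If $(Q,R)$ is an edge and $S\in D$, then $\maj(Q,R,S)$ is $Q$ or $R$. Thus $S$ agrees with one of them on all of $\Delta(Q,R)$, which is therefore a wall. The converse is clear.

For (c), choose $Q\in K$ with $|\Delta(Q,R)|$ least. If a pair of $\Delta(Q,R)$ is not unanimous in $K$, some $S\in K$ agrees with $R$ on it. Then $\maj(Q,R,S)$ is compatible with $D$ and respects $K$. So it lies in $K$, and it is nearer to $R$, a contradiction.
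\end{proof}

We call the order $Q$ in (c) the \emph{projection} of $R$ to $K$.

\subsection{The basic domains}
A permutation of $1,\dots,k$ is \emph{simple} if it shares no interval of size $2,\dots,k-1$ with the identity. Apart from $1$, $12$ and $21$, simple permutations have length at least $4$. We use two known facts.
\begin{enumerate}
\item[(S)] Every permutation of length at least $2$ is obtained from a simple permutation of length at least $2$ by inflating its entries to intervals \cite{AA}.
\item[(G)] Let $\Gamma$ be the inversion graph of a simple permutation of length $k\ge4$, or the complement of that graph. Then $\Gamma$ is a prime graph. In particular it is connected on all $k$ vertices, it is not a star, and no two vertices have the same neighbourhood. By Gallai's theorem \cite{Gal}, any two of its pairs are linked by a sequence of its pairs in which consecutive terms have the form $ab,ac$ with $bc\notin\Gamma$.
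\end{enumerate}

\begin{definition}
A \emph{basic domain} $\Sigma$ is either $\{12,21\}$, or consists of the identity, a simple permutation of length $k\ge4$, and the reverses of these two orders.
\end{definition}

Those of the second kind are the \emph{Raynaud domains} of Karpov and Slinko \cite{KS}, and for singleton blocks the next lemma is their known maximality. Let $W\subseteq X$ be partitioned into nonempty \emph{blocks} $B_1,\dots,B_k$. A \emph{cross pair} is a pair meeting two blocks. An order has \emph{arrangement} $\pi$ if its restriction to $W$ lists $B_{\pi(1)},\dots,B_{\pi(k)}$ one after another. Let $P_\pi$ be the set of cross pairs on which $\pi$ differs from the identity arrangement. If $\pi$ is a non-identity member of a basic domain, then $P_\pi$ is connected with support $W$, by (G).

\begin{lemma}\label{basic}
Every basic domain $\Sigma$ is a CD. If $k\ge4$ and a CD contains orders with each of the four arrangements in $\Sigma$, then each of its orders has an arrangement in $\Sigma$.
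\end{lemma}
\begin{proof}
We may assume $k\ge4$. The members of $\Sigma$ invert $\emptyset$, $\Gamma$, $\Gamma'$ and $\Gamma\cup\Gamma'$, where $\Gamma$ and $\Gamma'$ are the two graphs in (G). In any triple, two pairs $ab,ac$ lie in the same graph. If $bc$ does too, only two orders occur. Otherwise $bc$ can be changed by itself, so exactly the four orders without $a$ in the middle occur. Hence $\Sigma$ is a CD.

Now restrict an order of the given CD to a transversal of the blocks. In the second case above no fifth order can occur, so it inverts both or neither of $ab$ and $ac$. By (G) it inverts all or none of $\Gamma$, and likewise for $\Gamma'$, so it gives a member of $\Sigma$. Since neither graph is a star, changing one representative cannot change this member. So all transversals give the same member.
\end{proof}

\subsection{The places of a set of alternatives}
\begin{definition}
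Let $D$ be a CD and $W\subseteq X$ nonempty. An alternative $t\notin W$ \emph{splits} $W$ if it lies between two elements of $W$ in some order of $D$. Among the orders of $D$ in which $W$ is an interval, call two equivalent if each $t$ which splits $W$ is on the same side of $W$ in both. The equivalence classes are the \emph{places} of $W$ in $D$.
\end{definition}

\begin{lemma}\label{place}
Let $D$ be a CD.
\begin{enumerate}
\item[(a)] If $Q,R,Q',R'\in D$ and $\Delta(Q,R)=\Delta(Q',R')$ is connected with support $W$, then $W$ is an interval of all four orders, and they belong to one place of $W$.
\item[(b)] If $D$ is saturated and $Q,S$ belong to one place of $W$, then $Q[W\leftarrow S]\in D$.
\item[(c)] If $D$ is saturated and $K$ is convex, then the places of $W$ in $K$ are the nonempty intersections of $K$ with the places of $W$ in $D$.
\item[(d)] Let $W$ be an interval of every order in $F\subseteq D$, and suppose that $m$ alternatives appear on both sides of $W$ in $F$. Then $F$ meets at most $m+1$ places. In particular $W$ has at most $n$ places.
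\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $P=\Delta(Q,R)$. As $P$ is connected, a $t\notin W$ which lies between two elements of $W$ lies between the ends of some $ab\in P$. This cannot happen in the four given orders, since $ab$ changes while $at$ and $bt$ do not. Each $t$ has the same side in $Q$ and $R$, and in $Q'$ and $R'$. If its sides in $Q$ and $Q'$ differ, then $tab,tba,abt,bat$ all occur for each $ab\in P$. No fifth order occurs, so $t$ does not split $W$.

(b) The new order respects $D$. It agrees with $Q$ or $S$ on every triple, except possibly on $\{a,b,t\}$ where $a,b\in W$ and $t$ has different sides in $Q$ and $S$. Such a $t$ does not split $W$, so it is in the middle neither in $D$ nor in the new order.

(c) Suppose $t$ has different sides in $Q,S\in K$ and splits $W$ in $R\in D$. Then $\maj(Q,R,S)$ lies in $K$, and $t$ splits $W$ in this order.

(d) By the Sauer--Shelah lemma \cite{Sauer}, more than $m+1$ subsets of an $m$-set give all four traces on some two elements. So suppose that $t,t'$ both split $W$ and take all four combinations of sides in $F$. After naming them suitably, $tat'$, $t'at$ and $tt'a$ occur for every $a\in W$, as does an order with $a$ first. The latter is $at't$, since $att'$ would complete a rotation class. No fifth order occurs, so $t$ is never between $t'$ and an element of $W$. This fails in an order where $t$ splits $W$.
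\end{proof}

\section{The Generation of all MCDs}\label{gen}
If $W$ is an interval of $S$ and $S$ has some arrangement, let $S^\pi$ be obtained by rearranging the blocks into the arrangement $\pi$, keeping everything else fixed.

\begin{definition}
Let $D$ be a CD and $Q\in D$. Let $W=B_1\cdots B_k$ be an interval of $Q$, cut into consecutive blocks so that all cross pairs are unanimous in $D$. Let $\Sigma$ be a basic domain of degree $k$, and let $C$ be the place of $W$ containing $Q$. The \emph{local replacement} with these data produces
\[ D^+=D\cup\{S^\pi: S\in C,\ \pi\in\Sigma\}. \]
It is \emph{admissible} if $k\ge4$, or if $k=2$ and each block is connected by the pairs inside it which are not unanimous in $C$. A singleton block counts as connected.
\end{definition}

The simplest case is a \emph{swap}, where there are two singleton blocks. A swap is available, and admissible, whenever a unanimous pair is adjacent in some order.

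\begin{theorem}\label{class}
Let $Q_0$ be an order on $X$.
\begin{enumerate}
\item[(a)] The saturated CDs containing $Q_0$ are exactly the domains obtained from $\{Q_0\}$ by a sequence of admissible local replacements.
\item[(b)] A saturated CD is maximal if and only if no unanimous pair is adjacent in any of its orders.
\end{enumerate}
Hence the MCDs containing $Q_0$ are exactly the domains obtained from $\{Q_0\}$ by making admissible local replacements until none is possible.
\end{theorem}

Each step uses up a unanimous pair, so there are at most $\binom n2$ steps. For example, a swap takes $\{abc\}$ to $\{abc,bac\}$. We may now exchange the blocks $\{a,b\}$ and $\{c\}$, which was not admissible before, and obtain the MCD $\{abc,bac,cab,cba\}$. On the level of graphs the process is an instance of Mulder's construction of median graphs by convex expansions \cite{Mul}. The theorem identifies the expansions which lead to maximal domains.

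\subsection{Replacements preserve saturation}
\begin{lemma}\label{forward}
A local replacement in any CD produces a CD. An admissible local replacement in a saturated CD produces a saturated CD.
\end{lemma}
\begin{proof}
A triple without a cross pair receives no new order. A triple meeting three blocks behaves as in $\Sigma$. If $a,a'$ lie in one block and $b$ in another, then $b$ is never in the middle. There remains a cross pair, with $a$ before $b$ in $D$, together with $t\notin W$. Here $bta$ does not occur. If both $tba$ and $bat$ occur, then $t$ takes both sides in $C$, so it does not split $W$ and $atb$ does not occur. Thus $D^+$ is a CD. Its unanimous pairs are those of $D$ other than the cross pairs.

Now let $D$ be saturated and the replacement admissible. Let $R$ be compatible with $D^+$ and respect it. We first show that $R$ has an arrangement $\pi\in\Sigma$. For $k\ge4$ this is Lemma~\ref{basic}. For $k=2$, let $aa'$ be a pair in one block which is not unanimous in $C$, and let $b$ be in the other block. All four orders without $b$ in the middle occur in $D^+$, so $b$ is not between $a$ and $a'$ in $R$. By admissibility, each element of either block precedes or follows the whole of the other block, as required.

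If $\pi$ is the identity, then $R$ respects $D$, so $R\in D$. Otherwise, suppose that $R$ contains $bta$, where $t\notin W$ and $ab\in P_\pi$. Since $R$ respects $D^+$, some order of $D$ has $b$ before $t$, and some has $t$ before $a$. Then $abt$ and $tab$ occur in $D$, contradicting compatibility. As $P_\pi$ is connected, it follows that $W$ is an interval of $R$.

Let $S=R^{\mathrm{id}}$. This order respects $D$. It is compatible with $D$, since each triple either contains a cross pair, which is unanimous in $D\cup\{S\}$, or is ordered as in $R$. Hence $S\in D$. We have $\Delta(S,R)=\Delta(Q,Q^\pi)$, so Lemma~\ref{place}(a) puts $S$ and $Q$ in one place in $D^+\cup\{R\}$, and therefore in one place in $D$. So $S\in C$ and $R=S^\pi\in D^+$.
\end{proof}

\subsection{Tiles}
For the converse we first determine what an edge can look like.

\begin{lemma}\label{obstruct}
Let $(Q,R)$ be an edge of a saturated CD $D$, let $P=\Delta(Q,R)$, and let $Q'$ be an order strictly between $Q$ and $R$. Then there is a triple on which $Q'$ differs from both $Q$ and $R$, and which has exactly one pair $e$ outside $P$. Moreover the triple can be chosen so that $D$ has an edge $(S,T)$ with $\Delta(S,T)=P$, where $S$ agrees with $Q$ on $P$ but not on $e$.
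\end{lemma}
\begin{proof}
The order $Q'$ respects $D$ but is not in $D$, so it completes a rotation class on some triple. There it differs from $Q$ and $R$, so at least two pairs of the triple lie in the wall $P$. If all three did, only two orders would occur in $D$, one from each class, which is impossible. So there is one pair $e\notin P$, and $Q'$ differs from $Q$ on just one pair of the triple.

Two orders from the class of $Q'$ occur in $D$. They differ from $Q$ on an odd number of pairs, and $P$ is a wall. So one differs on $e$ alone and the other on all three pairs. A geodesic between orders of $D$ realising them contains the required edge.
\end{proof}

\begin{proposition}\label{tile}
Let $(Q,R)$ be an edge of a saturated CD $D$. There are an interval $W=B_1\cdots B_k$ of $Q$ and a simple permutation $\sigma\neq12$ of length $k\ge2$ with $R=Q^\sigma$. If $\Sigma$ is the basic domain containing $\sigma$, then every order of $D$ has an arrangement in $\Sigma$. Moreover $S^\pi\in D$ for every $\pi\in\Sigma$ and every $S$ in the place of $W$ containing $Q$.
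\end{proposition}
\begin{proof}
Put $P=\Delta(Q,R)$, and let $W$ be a minimal common interval of $Q$ and $R$ on which they differ. By (S), $W$ is cut into blocks which $R$ arranges according to a simple permutation $\sigma$. By minimality $Q$ and $R$ agree inside each block, so $\sigma\ne12$.

The order $Q^\sigma$ is between $Q$ and $R$. It agrees with one of them on every triple, except on $\{a,b,t\}$ where $a,b\in W$, $ab\in P$, and $t$ has different sides of $W$ in $Q$ and $R$. All three pairs of such a triple lie in $P$, so only two opposite orders occur on it and any third may be added. Hence $Q^\sigma\in D$, and $R=Q^\sigma$.

If $k=2$, then every order of $D$ has an arrangement because $P$ is a wall. Suppose $k\ge4$. Some adjacent blocks $B_i,B_{i+1}$ are inverted by $\sigma$. Exchange just these in $Q$ to get $Q'$, and take $e,S,T$ from Lemma~\ref{obstruct}. The triple there lies in $W$ and meets $B_i$ and $B_{i+1}$. It meets a third block, as otherwise $Q'$ would agree with $R$ on it. So $e$ is a cross pair outside $P$.

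Let $ab,ac$ be cross pairs outside $P$, with $bc\in P$. Along both edges $(Q,R)$ and $(S,T)$, the pair $bc$ is the only pair of this triple to change. Hence $a$ is between $b$ and $c$ in neither $Q$ nor $S$, so these orders differ on both or neither of $ab,ac$. Apply (G) to transversals, as in Lemma~\ref{basic}. Since $Q$ and $S$ differ on $e$, they differ on all cross pairs outside $P$. Thus $Q,R,S,T$ have the four arrangements in $\Sigma$, and by Lemma~\ref{basic} every order of $D$ has one of them.

In both cases, Lemma~\ref{place}(a) shows that the place of $Q$ contains an order $T_\pi$ with any given arrangement $\pi\in\Sigma$. Now let $S$ be any order in this place. The order $S^\pi$ respects $D$. It agrees with $S$ or with $S[W\leftarrow T_\pi]\in D$ on every triple, except possibly when $a,a'$ lie in one block and $b$ in another. There $b$ is never in the middle. So $S^\pi\in D$.
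\end{proof}

We call the set of cross pairs in Proposition~\ref{tile} a \emph{tile} of $D$. It is one wall if $k=2$, and the union of two walls if $k\ge4$. Each of these walls is connected with support $W$, and the blocks are its classes of vertices with equal neighbourhoods. Consequently the tiles partition the non-unanimous pairs, and the blocks and $\Sigma$ can be read off from $Q$ and $R$ alone.

\subsection{Completeness and maximality}
Fix a saturated CD $D$ and $Q_0\in D$. Declare some tiles \emph{open} and the others \emph{closed}, and let $K$ consist of the orders of $D$ which agree with $Q_0$ outside the open tiles. We call $K$ a \emph{stage} if no pair of an open tile is unanimous in $K$. Stages are convex, and both $\{Q_0\}$ and $D$ are stages.

\begin{lemma}\label{open}
Let $K$ be a stage, and let $(Q,R)$ be an edge of $D$ with $Q\in K$ whose tile is closed. The local replacement in $K$ with the data from Proposition~\ref{tile} produces the stage in which this tile has also been opened.
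\end{lemma}
\begin{proof}
We have $K^+\subseteq D$ by Proposition~\ref{tile} and Lemma~\ref{place}(c). Conversely, let $T\in D\setminus K$ agree with $Q_0$ outside the open tiles and the new tile. It has an arrangement $\pi\ne\mathrm{id}$, and its projection $S$ to $K$ satisfies $\Delta(S,T)=P_\pi=\Delta(Q,Q^\pi)$. By Lemma~\ref{place}(a), $S$ is in the place of $Q$. Hence $T=S^\pi\in K^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}]
(a) One direction is Lemma~\ref{forward}. For the other, let $K\ne D$ be a stage. Among the edges $(Q,R)$ with $Q\in K$ and $R\notin K$, choose one whose wall has smallest support $W$. Its tile is closed. By Lemma~\ref{open} it suffices to show that the corresponding replacement is admissible.

Suppose not, and let $C$ be the place of $Q$ in $K$. Then $W=UV$ and one block, say $U$, is not connected by its pairs which are non-unanimous in $C$. If $b$ is between $a$ and $c$ in $Q$, then an order which changes $ac$ also changes $ab$ or $bc$. So the components are intervals of $Q$, and we can write $U=U'U''$ with $U'$ before $U''$ throughout $C$.

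Apply Lemma~\ref{obstruct} to the order obtained from $Q$ by writing $W$ as $U'VU''$. The pair $e$ must join $U'$ to $U''$. By Lemma~\ref{place}(a,b), the order $Q[W\leftarrow S]$ belongs to $D$ and to the place of $Q$. It differs from $Q$ on $e$, so it is not in $C$, and by Lemma~\ref{place}(c) it is not in $K$. It differs from $Q$ only inside $U$ and inside $V$. Since walls are connected, a geodesic from $Q$ to it leaves $K$ through a wall supported in $U$ or in $V$. This contradicts the choice of $W$.

(b) If a unanimous pair is adjacent somewhere, a swap enlarges $D$. Conversely, let $R\notin D$ be compatible with $D$, with projection $Q$. Some pair adjacent in $Q$ is ordered differently by $R$, and this pair is unanimous.
\end{proof}

\begin{corollary}
Whether a given list $D$ of orders is an MCD can be decided in time polynomial in $n$ and $|D|$.
\end{corollary}
\begin{proof}
Start with $K=\{Q_0\}$ for some $Q_0\in D$. While $K\neq D$, choose an edge $(Q,R)$ leaving $K$ for which $\Delta(Q,R)$ has smallest support. If it defines an admissible replacement with $K^+\subseteq D$, perform it, and otherwise reject. By the proof above we reach $D$ exactly when $D$ is a saturated CD. Then apply Theorem~\ref{class}(b).
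\end{proof}

\section{The number of MCDs}\label{num}
Let $M(n)$ be the number of MCDs on a fixed $n$-set. Let $M_{\rm con}(n)$ and $M_{\rm nor}(n)$ count the connected and the normal ones.

\begin{theorem}\label{count}
As $n\to\infty$,
\begin{align*}
\log M(n)&=\tfrac14n^2\log n+O(n^2),\\
\log M_{\rm con}(n)&=\tfrac14n^2(\log n-\log\log n)+O(n^2),\\
\log M_{\rm nor}(n)&=\Theta(n^2).
\end{align*}
\end{theorem}

Since $\log n!=O(n^2)$, the same estimates hold for isomorphism classes.

\subsection{Lower bounds}
The lower bound for normal domains is known. Distinct rhombus tilings of a $2n$-gon give distinct normal MCDs \cite{DKK}, and there are $2^{\Theta(n^2)}$ such tilings \cite{Knuth}.

\begin{lemma}\label{lower}
For $1\le m<n$ we have $M(n)\ge(m!)^{n-m}$.
\end{lemma}
\begin{proof}
Let $A=\{1,\dots,m\}$ and $B=\{m+1,\dots,n\}$. Call a word unimodal if it is an increasing word followed by a decreasing one. In such words the least element of a triple is never in the middle. Begin with all concatenations of a unimodal order on $A$ and a unimodal order on $B$.

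For each $b\in B$ choose a function $f_b$ on $A$ with $f_b(a)\in\{0,\dots,a-1\}$. Let $p_b(a)$ be the decreasing word $a,f_b(a),f_b(f_b(a)),\dots$, stopped before $0$. For all $a\in A$ and $b\in B$ add the order
\[ R_{b,a}=(A\setminus p_b(a)\text{ increasing})\ \ b\ \ p_b(a)\ \ (B\setminus\{b\}\text{ decreasing}). \]
Its restrictions to $A$ and $B$ are unimodal. In a triple with just one element of $A$, that element is never last. Consider a triple with $a<a'$ in $A$ and $b\in B$. If $a\in p_b(a')$ then $a'$ is never last, and otherwise $b$ is never first. So we have a CD.

On the last triple $aa'b$, $a'ab$ and $a'ba$ always occur. The order $R_{b,a'}$ adds $ba'a$ in the first case and $aba'$ in the second. As five orders cannot occur, different choices of the functions give CDs lying in different MCDs.
\end{proof}

\begin{lemma}\label{lowercon}
If $X$ is partitioned into $A,Y,B$, then $M_{\rm con}(n)\ge(|Y|+1)^{|A||B|}$.
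\end{lemma}
\begin{proof}
Let $Q_0$ list $A$, then $Y$, then $B$. For each $a\in A$, start from $Q_0$ and use swaps to move $a$ past the later elements of $A$ and all of $Y$. In the same way move each $b\in B$ past the earlier elements of $B$ and all of $Y$. No pair is used twice, so we obtain a saturated CD.

Given $a$, $b$ and one of the $|Y|+1$ gaps of $Y$, consider the order in which both are moved to that gap, with $a$ before $b$. On each triple it agrees with an order in which only one is moved, so it lies in the domain. For each pair $ab$ choose a gap and swap the pair there. Then continue with swaps for as long as possible. Swaps preserve connectivity, so Theorem~\ref{class} gives a connected MCD. If $t\in Y$ separates two gaps chosen for $ab$, then the two choices give $tba$ and $bat$, while $Q_0$ gives $atb$. So different choices give different MCDs.
\end{proof}

The required bounds follow by taking $m=\lfloor n/2\rfloor$, and $|Y|=\lceil n/\log n\rceil$ with $|A|$ and $|B|$ as equal as possible.

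\subsection{Encoding a domain}
Let $D$ be an MCD and $Q_0\in D$. An \emph{excursion} from a stage $K$ is a pair $(Q,R)$ with $Q\in K$ and $R\in D$, such that $\Delta(Q,R)$ is nonempty, connected, and unanimous in $K$. Its support $W$ is an interval of $Q$. Write $w=|W|$ and call $d=|\Delta(Q,R)|$ the \emph{length}, so that $w\le d+1$. Let $\kappa\le n$ be the number of places of $W$ in $D$ containing an order which agrees with $Q$ on $W$.

To \emph{perform} an excursion is to follow a geodesic from $Q$ to $R$, opening each closed tile on the way by Lemma~\ref{open}. A \emph{schedule} is a sequence of excursions leading from $\{Q_0\}$ to $D$. Given a parameter $1\le\lambda\le n$, the \emph{cost} of an excursion is
\[ \log\binom n{w-2}+\min\{\log n,\ \log\lambda+\kappa/\lambda\}. \]

\begin{lemma}\label{code}
The number of MCDs having a schedule of total cost at most $L$, for some $Q_0$, is at most $\exp(L+O(n^2))$, uniformly in $\lambda$ and $L$.
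\end{lemma}
\begin{proof}
We first describe the geodesics, in the manner of the usual encodings of sorting networks \cite{Knuth}. The $i$th step of a geodesic permutes an interval $[l_i,r_i]$ of positions within $W$ and changes $p_i\ge r_i-l_i$ pairs. Choose a geodesic with $(l_1,l_2,\dots)$ lexicographically least. If $r_{i+1}<l_i$, the two steps could be exchanged, since the new intermediate order agrees on each triple with one of its two neighbours. So $l_{i+1}+p_{i+1}\ge l_i$. The sequence $l_i+p_1+\dots+p_i$ is therefore nondecreasing, and it is bounded by $2d+1$. There are $2^{O(d)}$ such sequences and at most $2^d$ choices for $(p_i)$. By inversion tables there are at most $4^{p_i}$ choices for the $i$th permutation. So this sequence of permutations of positions, the \emph{shape} of the excursion, has $2^{O(d)}$ possibilities.

We encode $D$ by $Q_0$ and an unordered set of records, one for each excursion. A record contains one marked pair from $\Delta(Q,R)$, the shape, the set of the other $w-2$ elements of $W$, and two positive integers $i\le c_0^w$ and $j\le\kappa$.

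The decoder maintains a stage $K$, initially $\{Q_0\}$. For each record it lists the restrictions to $W$ of orders in $K$. For each such word it lists the places of $W$ which contain an order of $K$ with that word. All lists are kept in order of first appearance, with ties broken lexicographically. By Lemma~\ref{place}(c), places neither merge nor divide as $K$ grows. A record is \emph{ready} when its $i$th word, and the $j$th place for that word, have appeared. The decoder takes the unused ready record with the least marked pair. It applies the shape to an order of $K$ with this word and place, and opens the closed tiles met. By Lemma~\ref{open}, this needs no further knowledge of $D$.

To define $i$ and $j$, run the same process, calling a record ready when $K$ contains an order with the word and place of its own $Q$. By Lemma~\ref{place}(b), the shape takes any such order along a geodesic of $D$ through the same walls. The process cannot stall, because the earliest unused excursion of the schedule is always ready. Let $i$ and $j$ be the positions at which the correct word and place appear. Raz's theorem gives $i\le c_0^w$, and clearly $j\le\kappa$. By induction the decoder repeats this run and ends with $D$.

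Give a record the weight $\binom n{w-2}^{-1}\max\{1/n,\ e^{-j/\lambda}/\lambda\}$, and give a code the product of the weights of its records. Each code that we use has weight at least $e^{-L}$. The sets $\Delta(Q,R)$ in a schedule are disjoint, so the lengths sum to at most $\binom n2$. Hence there are $\exp(O(n^2))$ choices for $Q_0$, the marked pairs, the lengths, the shapes and the integers $i$. Summing the weight of one record over the choices of $W$ and $j\le n$ gives at most $2$. So all codes together have weight $\exp(O(n^2))$, and the lemma follows.
\end{proof}

If $D$ contains $Q_0$ and its reverse, then the excursion between them is a schedule of cost $O(\log n)$. This proves the upper bound for $M_{\rm nor}(n)$.

\subsection{The greedy schedule}
For each MCD $D$ fix $Q_0\in D$, and fix a schedule which always performs a longest available excursion. For $1\le\theta\le n$, let $K_\theta$ be the first stage in it with no excursion of length at least $\theta$. Let $G_\theta$ be the union of the closed tiles of $K_\theta$. We say that $R$ \emph{inverts} the pairs in $\Delta(Q_0,R)$.

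\begin{lemma}\label{greedy}
\begin{enumerate}
\item[(a)] For $R\in D$, every component of $G_\theta\cap\Delta(Q_0,R)$ has fewer than $\theta$ pairs, and equals $G_\theta\cap\Delta(Q_0,R')$ for some $R'\in D$.
\item[(b)] $G_\theta$ has at most $\theta|G_\theta|$ triangles, and $|G_\theta|\le\frac14n^2+\theta n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The projection $Q$ of $R$ to $K_\theta$ has $\Delta(Q,R)=G_\theta\cap\Delta(Q_0,R)$. The support $W$ of a component is an interval of both $Q$ and $R$, with the same alternatives on each side. So $R'=Q[W\leftarrow R]$ lies in $D$, and $(Q,R')$ is an excursion from $K_\theta$.

(b) For $ac\in G_\theta$ choose an order inverting it. For each $b$ between $a$ and $c$ in $Q_0$, this order inverts $ab$ or $bc$. By (a), $ac$ is the outer pair of fewer than $\theta$ triangles. Now use Goodman's count \cite{Good}. With $g=|G_\theta|$,
\[ 3\theta g\ \ge\sum_{ac\in G_\theta}(\deg a+\deg c-n)\ =\ \sum_a(\deg a)^2-ng\ \ge\ \frac{4g^2}n-ng, \]
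which gives the bound on $g$.
\end{proof}

Put $\delta=\frac14n^2-|G_\theta|$, so that $\delta\ge-\theta n$. We use the schedule which is greedy until $K_\theta$, and afterwards opens one tile at a time, each excursion being a single edge. Fix one such schedule for each $D$ and $\theta$.

An excursion of length $d$ costs at most $d\log^+(n/d)+O(d)$, where $\log^+=\max\{\log,0\}$. This is clear for $d\ge n/2$. For smaller $d$ it follows from $n\binom n{w-2}\le n\binom n{d-1}\le2d\binom nd$. The greedy excursions with $\theta\le d<\tau$ use disjoint subsets of $G_\tau\setminus G_\theta$, which has at most $\delta+\tau n$ pairs. So the part before $K_\theta$ costs at most
\begin{equation}\label{first}
\int_\theta^n(\delta+\tau n)\,\frac{d\tau}\tau+O(n^2)=\delta\log(n/\theta)+O(n^2).
\end{equation}

A remaining tile with $p$ pairs costs at most $(w-1)\log n\le p\log n$. Call it \emph{good} if it is a star and its excursion has $\kappa\ge\sqrt n$, and \emph{bad} otherwise. A tile which is not a star contains a cycle, so it has $p\ge w$. With $\lambda=\sqrt n$, each bad tile therefore saves at least $\frac12\log n-1$. If there are $\beta$ bad tiles, the total cost is at most
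\begin{equation}\label{total}
\tfrac14n^2\log n-\delta\log\theta-\beta\left(\tfrac12\log n-1\right)+O(n^2),
\end{equation}
with an absolute implied constant. For $\theta=1$ there are no remaining tiles, and Lemma~\ref{code} gives the upper bound for $M(n)$. Comparing \eqref{total} with the lower bound for $M(n)$, and using $\delta\ge-\theta n$, we also get the following.

\begin{proposition}\label{typical}
There is an absolute constant $c_1$ with the following property. For each fixed $\theta\ge2$ and all large $n$, all but at most $e^{-n^2}M(n)$ MCDs satisfy $\delta\le c_1n^2/\log\theta$ and $\beta\le c_1n^2/\log n$.
\end{proposition}

\subsection{Connected domains}
Let $D$ be connected. Every wall is crossed by a transposition of adjacent alternatives, so every tile is a single pair. Also there is no triple in which each element is sometimes first and sometimes last. Indeed, such a triple would have an element which is never in the middle, and that element could not move from one end to the other.

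\begin{lemma}\label{fewplaces}
If $D$ is a connected MCD, then the values of $\kappa$ for the tiles in $G_\theta$ sum to at most $n\delta+O(\theta n^2)$.
\end{lemma}
\begin{proof}
Write $G=G_\theta$ and $g=|G|$. Let $ax\in G$, with $a$ before $x$ in $Q_0$. Consider the orders in which $a$ immediately precedes $x$, and let $Y(ax)$ be the set of alternatives which appear on both sides of the pair in these orders. By Lemma~\ref{place}(d) we have $\kappa\le1+|Y(ax)|$. So we count the incidences $(ax,t)$ with $t\in Y(ax)$.

At most $3\theta g$ of them have $t$ adjacent in $G$ to both $a$ and $x$. The number with $t$ adjacent to neither is at most
\[ \sum_{ax\in G}(n-\deg a-\deg x)+3\theta g\le ng-\frac{4g^2}n+3\theta g\le n\delta+O(\theta n^2). \]
By the symmetry of reversal it remains to treat $tx\in G$, $ta\notin G$. Here $t$ precedes $x$ in $Q_0$. Otherwise $at$ would be unanimous in $K_\theta$ by transitivity, and since it is not unanimous in $D$, it would lie in $G$.

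Fix $x$, and let $N$ be the set of its $G$-neighbours which precede it in $Q_0$. Let $\Gamma$ consist of the pairs $uv\subseteq N$ for which some order $S_{uv}\in D$ has one of $u,v$ immediately before $x$ and the other after $x$. Each pair of $\Gamma$ accounts for at most two of the remaining incidences, so it suffices to prove $|\Gamma|=O(\theta n)$.

For $S\in D$ let $Z(S)$ be the set of elements of $N$ which follow $x$ in $S$. By Lemma~\ref{greedy}(a) we have $|Z(S)|<\theta$. For each $u\in N$ choose $S_u\in D$ with $u\in Z(S_u)$. Delete from $\Gamma$ the at most $\theta n$ pairs $uv$ with $v\in Z(S_u)$ or $u\in Z(S_v)$.

Suppose that some $z$ still has more than $4\theta+1$ neighbours which follow it in $Q_0$. Say that such a neighbour $u$ \emph{excludes} the fewer than $2\theta$ elements of $Z(S_u)\cup Z(S_{zu})$. Then there are two of these neighbours, $u$ and $v$, neither of which excludes the other. On the triple $\{z,u,v\}$, the last elements of $S_z,S_u,S_v$ are $z,u,v$. The first elements of $Q_0,S_{zv},S_{zu}$ are also $z,u,v$. This is impossible in a connected domain, so $|\Gamma|=O(\theta n)$.
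\end{proof}

Take $\theta=\sqrt n$ and $\lambda=4n/\log n$. By \eqref{first} and Lemma~\ref{fewplaces}, every connected MCD has a schedule of cost at most
\begin{align*}
&\tfrac12\delta\log n+\left(\tfrac14n^2-\delta\right)\log\lambda+\frac{n\delta}\lambda+O(n^2)\\
&\qquad=\tfrac14n^2\log\lambda-\delta\left(\log\lambda-\tfrac34\log n\right)+O(n^2).
\end{align*}
For large $n$ the last bracket lies between $0$ and $\log n$, and $\delta\ge-n^{3/2}$. So the cost is at most $\frac14n^2\log\lambda+O(n^2)$. Lemma~\ref{code} now completes the proof of Theorem~\ref{count}.

\section{Random MCDs and their properties}\label{rand}
We may choose a random MCD uniformly from the MCDs on $X$ or, as in \cite{A}, give all isomorphism classes equal probability. The automorphism group of $D$ acts freely on $D$, so it has at most $c_0^n$ elements. Each class therefore has between $n!/c_0^n$ and $n!$ members. So an isomorphism-invariant event of probability $p$ in the first model has probability at most $c_0^np$ in the second. All the exceptional probabilities below are small enough to absorb this factor, and we work in the first model.

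\begin{theorem}\label{random}
There is a constant $c>0$ such that, in either model and for large $n$, a random MCD of degree $n$ is
\begin{enumerate}
\item[(a)] connected with probability at most $\exp(-\frac14n^2\log\log n+O(n^2))$;
\item[(b)] normal with probability at most $\exp(-\frac14n^2\log n+O(n^2))$;
\item[(c)] reducible with probability at most $n^{-cn}$.
\end{enumerate}
\end{theorem}

\subsection{Connectivity and normality}
Parts (a) and (b) are immediate from Theorem~\ref{count}. A typical MCD is in fact far from normal. It has a two-part structure, reminiscent of the layers in a typical finite poset \cite{KR}.

\begin{theorem}\label{halves}
For every $\varepsilon>0$ there is a $\theta$ such that the following holds with probability tending to $1$, in either model. There are a partition $X=A\cup B$ and a set $G$ of at least $(\frac14-\varepsilon)n^2$ pairs between $A$ and $B$, none of them unanimous, such that any two orders of the domain differ on fewer than $2\theta$ pairs of $G$ at each alternative.
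\end{theorem}
\begin{proof}
By Proposition~\ref{typical} we can choose $\theta$ so that almost all MCDs have $g=|G_\theta|\ge(\frac14-\frac\varepsilon3)n^2$. Let $A$ be the $G_\theta$-neighbourhood of a uniformly chosen alternative, and let $G$ consist of the pairs of $G_\theta$ with just one end in $A$. By Lemma~\ref{greedy}(b), the expected size of $G$ is at least
\[ \frac1n\Big(\sum_a(\deg a)^2-6\theta g\Big)\ge\frac{4g^2}{n^2}-3\theta n\ge\left(\tfrac14-\varepsilon\right)n^2 \]
for large $n$. The last assertion is Lemma~\ref{greedy}(a).
\end{proof}

In particular, in almost every MCD any two orders agree on at least a proportion $\frac12-o(1)$ of all pairs.

\subsection{Reducibility}
The error term in Theorem~\ref{count} is too large to compare $M(n)$ with $M(n-1)$. For part (c) we need a separate estimate.

\begin{proposition}\label{growth}
There is a constant $c_2>0$ such that $M(n+1)\ge n^{c_2n}M(n)$ for all large $n$.
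\end{proposition}
\begin{proof}
Fix $\theta\ge2$ with $c_1/\log\theta\le\frac18$. By Proposition~\ref{typical}, at least half of the MCDs $D$ on $X$ have $|G_\theta|\ge n^2/8$ and $o(n^2)$ bad tiles. We show that each of them has $n^{\Omega(n)}$ maximal extensions by a new alternative $z$.

\emph{Step 1: many walls at one alternative.} For a wall $P\subseteq G_\theta$, let $H_P$ be the set of orders of $D$ which invert it. Call $P$ \emph{terminal} if $H_P$ is minimal under inclusion among these sets. By Lemma~\ref{greedy}(a), some order in $H_P$ inverts fewer than $\theta$ pairs of $G_\theta$. So the walls $P'\subseteq G_\theta$ with $H_{P'}\supseteq H_P$ have fewer than $\theta$ pairs in total. There are therefore at least $n^2/(8\theta)$ terminal walls, and all but $o(n^2)$ of them are good tiles. Hence some $y$ is the centre of $s=\Omega(n)$ good terminal stars $P_i=\{yv:v\in V_i\}$. The sets $V_i$ are disjoint. Write $H_i=H_{P_i}$ and $W_i=V_i\cup\{y\}$.

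Let $R\in H_i$, and let $\rho_i(R)$ be its projection to the convex set $D\setminus H_i$, which contains $K_\theta$. A pair on which these two orders differ lies in $G_\theta$ and is inverted only within $H_i$. As $P_i$ is terminal, the pair lies in $P_i$. Thus $W_i$ is an interval of $R$, and $\rho_i(R)$ is obtained by moving $y$ back across $V_i$.

The sets $H_i$ are pairwise disjoint. For if $R\in H_i\cap H_j$ with $i\ne j$, then $\rho_i(R)\in H_j$ as well, so $W_j$ is an interval of both $R$ and $\rho_i(R)$. But moving $y$ across $V_i$ separates it from $V_j$.

\emph{Step 2: choosing places.} Since $P_i$ is good, we can choose at least $\sqrt n$ orders outside $H_i$ lying in different places of $W_i$. Let $I$ be a uniformly random subset of $\{1,\dots,s\}$, and put $K=D\setminus\bigcup_{i\in I}H_i$. Given $i\in I$, each order chosen for $i$ lies in $K$ with probability at least $\frac12$. So with probability at least $\frac13$, at least a quarter of them do. We can therefore fix $I$ and a set $J\subseteq I$ with $|J|\ge s/6$, such that for each $i\in J$ at least $\sqrt n/4$ of the chosen orders lie in $K$.

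\emph{Step 3: a partial copy of $y$.} Define $\rho:D\to K$ to be $\rho_i$ on $H_i$ for $i\in I$, and the identity on $K$. Let $E$ consist of the orders on $X\cup\{z\}$ such that deleting $z$ leaves some $R\in D$, while deleting $y$ leaves $\rho(R)$ with $z$ written for $y$. Every $R\in D$ arises in this way. If $R\in K$, we may put $z$ next to $y$ on either side.

The set $E$ is a CD. Only the triples $\{y,z,v\}$ need to be checked. If $v\in V_i$ for some $i\in I$, then $zv$ is unanimous. Otherwise $v$ is never between $y$ and $z$.

For each $i\in J$ select one of its chosen orders $S_i\in K$. Insert $z$ between $y$ and $V_i$, which gives an order of $E$. Then move $z$ across $V_i$, and add the resulting order to the domain. The changed pairs are unanimous at the time, since the $V_i$ are disjoint. So by Lemma~\ref{forward} we still have a CD after all these additions. Extend it to an MCD. Deleting $z$ from this MCD gives a CD containing $D$, and hence gives $D$.

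\emph{Step 4: the extensions are distinct.} Let $S_i,S_i'\in K$ lie in different places of $W_i$, and suppose by symmetry that $y$ precedes $V_i$ in $K$. Some $t$ has different sides in $S_i$ and $S_i'$, and lies between $y$ and some $v\in V_i$ in an order $R\in D$. Since $tyv$ and $yvt$ occur in $D$, the order $R$ contains $ytv$ and not $vty$. In particular $R\notin H_i$. The pair $yt$ is not unanimous in $K$, so $t\notin V_j$ for all $j\in I$. Hence $\rho(R)$ also contains $ytv$, and $ztv$ occurs in $E$. The selections $S_i$ and $S_i'$ add $tvz$ and $vzt$, so no CD contains $E$ and both added orders.

We conclude that $M(n+1)\ge\frac12M(n)(\sqrt n/4)^{\Omega(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{random}(c)]
Let $B$ be an interval of every order of the MCD $D$, with $|B|=k$ and $2\le k<n$. Restricting to $B$ and contracting $B$ give CDs of degrees $k$ and $n-k+1$. Extend both to MCDs and substitute the first into the second, as in Fishburn's replacement scheme. The result is a CD containing $D$, so it is $D$. Hence the number of reducible MCDs is at most
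\[ 2^n\max_{2\le j\le(n+1)/2}M(j)M(n-j+1). \]
We may assume $c_2\le1$, and we put $\varepsilon=c_2/12$. If $j\le\varepsilon n$ and $n$ is large, Proposition~\ref{growth} gives $M(n)\ge n^{c_2n(j-1)/3}M(n-j+1)$. Theorem~\ref{count} gives $M(j)\le n^{j^2}\le n^{2\varepsilon n(j-1)}$. So the product is at most $n^{-c_2n/6}M(n)$.

If $j>\varepsilon n$, then $j^2+(n-j+1)^2\le(n+1)^2-\varepsilon n^2$. By Theorem~\ref{count} the product is at most $n^{-\Omega(n^2)}M(n)$. In both cases the factor $2^n$ is absorbed.
\end{proof}

The conjecture in \cite{A} that the expected size of a random MCD grows like $q^n$ with $1<q<2$ remains open. So does their question of whether almost every MCD fails to be copious, that is, has a triple on which fewer than four orders occur. Both appear to depend on the term of order $n^2$ in Theorem~\ref{count}.

\begin{question}
Does $n^{-2}\left(\log M(n)-\frac14n^2\log n\right)$ converge?
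\end{question}

\section{Relation to other domain types}\label{other}
A CD is \emph{peak-pit} if every triple has an element which is never first or never last. An admissible replacement other than a swap creates a triple with four orders and an element which is never in the middle, and such a triple is not peak-pit. So a peak-pit MCD is built by swaps alone, and is connected. We saw in Section~\ref{num} that connected domains are peak-pit. This recovers Li's theorem \cite{Li}, also proved in \cite{GP}, that the two properties coincide for MCDs.

At the other extreme are the symmetric domains. Karpov and Slinko \cite{KS} reduced their classification to the indecomposable case, and proposed that the Raynaud domains are the only non-trivial indecomposable examples. This follows from our description of tiles.

\begin{theorem}
Every symmetric MCD of degree at least $2$ is obtained by substituting symmetric MCDs for the alternatives of a basic domain. In particular, the irreducible symmetric MCDs of degree at least $3$ are exactly the Raynaud domains, up to isomorphism.
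\end{theorem}
\begin{proof}
Let $(Q,R)$ be an edge whose wall has largest support $W$. The reverses of $Q$ and $R$ differ on the same pairs, so all four orders lie in one place by Lemma~\ref{place}(a). Reversal changes the side of every $t\notin W$. Hence no alternative splits $W$, and $W$ is an interval of every order.

Suppose that $t\notin W$ and $a\in W$. The pair $at$ is not unanimous, so some edge changes it. This edge changes $bt$ for all $b\in W$, contrary to the choice of $W$. Thus $W=X$. By Proposition~\ref{tile}, the domain is contained in the CD obtained by substituting its restrictions to the blocks into $\Sigma$. By maximality it equals this CD and the restrictions are maximal. They are clearly symmetric.

If the domain is irreducible, all blocks are singletons. Conversely, a Raynaud domain is maximal by Lemma~\ref{basic}, and it is irreducible because its permutation is simple.
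\end{proof}

\end{document}
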